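\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\ba{\bm{a}}
\def\bb{\bm{b}}
\def\bc{\bm{c}}
\def\be{\bm{e}}
\def\bg{\bm{g}}
\def\bh{\bm{h}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bx{\bm{x}}
\def\bz{\bm{z}}
\def\bom{\bm{\omega}}
\def\bxi{\bm{\xi}}
\def\bze{\bm{\zeta}}
\def\BB{\bm{B}}
\def\BD{\bm{D}}
\def\BG{\bm{G}}
\def\BH{\bm{H}}
\def\BI{\bm{I}}
\def\BL{\bm{L}}
\def\BQ{\bm{Q}}
\def\BU{\bm{U}}
\def\BZ{\bm{Z}}
\def\MU{\mathcal{U}}
\def\MV{\mathcal{V}}
\def\MW{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

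\title{The optimal sampling complexity of separable loss functions\\
without spurious local minima for semi-random quadratic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a unit vector $\bx$ of length $n$ from at most $M$ noiseless equations $|\ba_k^*\bx|^2=y_k$. Only $m$ of the vectors $\ba_k$ are Gaussian. The others are chosen by an adversary, and the two kinds are not labeled. Extra true equations cannot hurt the semidefinite relaxation, but a single one can give the usual nonconvex losses a spurious local minimum. We construct an explicit loss on $n\times p$ matrices, based on a one-sided activation function, which with high probability has no spurious local minima for any choice of the adversary provided
\[
m\gtrsim n\Big(1+\frac{\log(M/n)}{p}\Big)^{d/2}.
\]
Here $d=1$ in the real case and $d=2$ in the complex case. For $p\le n/2$ we prove that this order is necessary for every loss on the unit sphere that sums one continuous nonnegative penalty of the predicted and observed intensities, where the penalty vanishes at an exact fit and detects some overshoot. Thus a real vector variable needs $n\sqrt{\log(eM/n)}$ Gaussian equations, and $\log(eM/n)$ columns are the price of being as robust as the convex relaxation. The upper bound comes from a deterministic criterion for arbitrary measurement vectors. The same criterion gives a single loss that has no spurious local minima for all real signals, given $O(n)$ samples from any centered log-concave density, with no knowledge of the norm or the covariance.
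\end{abstract}

\section{Introduction}\label{sec:intro}
In phase retrieval one records the intensities of linear measurements of a signal and loses their signs or phases. Let $\F$ be $\R$ or $\C$, and let $d=1$ or $d=2$ be its dimension over $\R$. The task is to compute $\bx\in\F^n$, up to a scalar of modulus one, from
\begin{equation}\label{eq:problem}
y_k=|\ba_k^*\bx|^2,\qquad k=1,\dots,M.
\end{equation}

The convex approach, PhaseLift \cite{CSV}, searches for the matrix $\bx\bx^*$. With high probability, $O(n)$ Gaussian equations leave $\bx\bx^*$ as the only positive semidefinite matrix that fits the data \cite{CL}. This guarantee is monotone: further true equations, wherever they come from, only shrink the feasible set. Its drawback is the $n\times n$ variable.

Nonconvex methods such as Wirtinger flow and its truncated version \cite{CLS,CC} work with a vector. Their success from uninformed starting points has been explained through the landscape of the loss. Sun, Qu and Wright \cite{SQW} showed that least squares has no spurious local minima given $O(n\log^3n)$ Gaussian equations, and Cai, Huang, Li and Wang \cite{CHLW3} obtained $O(n\log n)$. Li, Cai and Wei \cite{LCW} proposed to treat the loss as an object of design. By attaching an activation function to each equation they reached $O(n)$ real Gaussian equations, and they asked about the complex case and about losses on the lifted matrix space. Other losses with linear sampling complexity appear in \cite{CHLW1,CHLW2}. McRae \cite{McRae1,McRae2} developed deterministic landscape results for losses whose variable is an $n\times p$ factor of the lifted matrix, and this approach was recently applied to coded diffraction patterns in \cite{CJWX}.

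These landscape theorems constrain the measurement system as a whole, and they are not monotone. The standard test for such dependence on the model is the semi-random, or monotone, adversary \cite{BS,FK}, who may only add correct information. Cheng and Ge \cite{ChengGe} showed that this adversary creates spurious local minima in matrix completion, and repaired the landscape by a preprocessing algorithm that reweights the observations. Gao and Cheng \cite{GaoCheng} treated matrix sensing by an algorithm that reweights as it runs. In this paper we ask whether the design of the loss alone can provide this robustness for \eqref{eq:problem}, and at what cost.

\subsection{Motivation and main result}
Fix a unit vector $\bx\in\F^n$. Let $\ba_1,\dots,\ba_m$ be independent standard Gaussian vectors in $\F^n$, normalized so that $\E\ba_k\ba_k^*=\BI$. An \emph{extension} is any system \eqref{eq:problem} with at most $M$ equations that contains these $m$ equations, in any order. The added vectors may depend on $\bx$, on the Gaussian vectors and on the loss.

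The variable is a matrix $\BZ\in\F^{n\times p}$. The width $p=1$ gives the usual vector formulation, and $p=n$ gives the full lift. We call $\BZ$ a \emph{solution} if $\BZ\BZ^*=\bx\bx^*$, and we call a local minimizer \emph{spurious} if it is not a solution.

Our loss uses an activation function that switches an equation on only when the predicted intensity exceeds the observed one. For an integer $q\ge3$ and $\BZ\ne0$, put
\begin{equation}\label{eq:loss}
f(\BZ)=\frac1M\sum_{k:\,y_k>0}\sigma\left(\frac{\|\BZ^*\ba_k\|^2}{y_k\|\BZ\|_F^2}\right)+\big(\|\BZ\|_F^2-1\big)^2,
\qquad \sigma(u)=(u-1)_+^q .
\end{equation}
This function is twice continuously differentiable away from the origin. It treats all equations alike and does not change when an equation is rescaled. We compare it with the following class.

\begin{definition}\label{def:adm}
A \emph{separable loss} is a function
\[
F(\BZ)=\sum_{k:\,y_k>0}\ell\big(\|\BZ^*\ba_k\|^2,y_k\big)\qquad\text{on the sphere }\|\BZ\|_F=1,
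\]
where, for each $y>0$, the function $\ell(\cdot,y):[0,\infty)\to[0,\infty)$ is continuous, vanishes at $y$, and is positive somewhere in $(y,\infty)$. The penalty $\ell$ may depend on $n,p,m,M$.
\end{definition}

No smoothness, convexity or monotonicity is required. The class contains the intensity and amplitude losses, with squared or absolute residuals, and their continuous truncations. It also contains the restriction of $f$ to the sphere, which has the same local minimizers as $f$.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for $M\ge m\ge n\ge4$, $p\ge1$ and a fixed unit vector $\bx\in\F^n$.
\begin{enumerate}
\item[(a)] Suppose that
\[
m\ge Cn\Big(1+\frac{\log(M/n)}p\Big)^{d/2},
\]
and take $q=3+\lceil\log(M/n)\rceil$. With probability at least $1-2e^{-n}$, for every extension, $f$ has no spurious local minima. Moreover, its Hessian has a negative eigenvalue at every critical point that is not a solution.
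\item[(b)] Suppose that $p\le n/2$ and
\[
m\le cn\Big(\frac{\log(M/n)}p\Big)^{d/2}.
\]
With probability at least $1-e^{-n/4}$, every separable loss has a spurious local minimizer for some extension.
\end{enumerate}
\end{theorem}

Fewer than $n-1$ Gaussian equations do not determine $\bx$. Hence, for $p\le n/2$, the theorem identifies the sampling complexity of the best separable loss up to absolute constants, and \eqref{eq:loss} attains it. Three cases are worth recording.
\begin{itemize}
\item For a real vector variable the complexity is $n\sqrt{\log(eM/n)}$. Equivalently, $m\ge Cn$ Gaussian equations can protect the landscape against $n\exp(\Theta(m^2/n^2))$ arbitrary ones, and no more.
\item For a complex vector variable it is $n\log(eM/n)$.
\item To keep the complexity $O(n)$ of PhaseLift, a width of order $\log(eM/n)$ is sufficient, and among widths $p\le n/2$ it is necessary. If $M$ is polynomial in $n$, then $O(n\log n)$ variables suffice.
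\end{itemize}
To our knowledge, no earlier loss for \eqref{eq:problem} of small width was known to withstand such an adversary, and no lower bound of the kind in (b) was known.

The loss \eqref{eq:loss} uses the value of $\|\bx\|$. If $\|\bx\|$ is known only within a factor of two, a nonsmooth variant still has no spurious local minima under the hypothesis of (a); see Theorem~\ref{thm:norm}. For independent real log-concave measurements without an adversary, the norm is not needed at all; see Theorem~\ref{thm:logconcave}. Part (b) concerns only the class in Definition~\ref{def:adm}. It does not cover preprocessing algorithms, penalties that also depend on $\|\ba_k\|$, or losses that use $\|\BZ\|_F$ as an additional free variable.

Several ingredients of the construction have precedents. The set $\{\bz:|\ba_k^*\bz|^2\le y_k\text{ for all }k\}$ is the feasible set of PhaseMax \cite{BR,GS}. Dhifallah, Thrampoulidis and Lu \cite{DTL} described its needle-like shape for Gaussian data and proposed maximizing the norm over it from a correlated initial guess. Our loss is a softened version of that program. The exponent $q$ must be large enough that the Gaussian equations are not outweighed, and small enough that the corners of the feasible set do not become traps. The use of small intensities goes back to the null vector method \cite{CFL}, and division by $y_k$ occurs in \cite{CHLW2}. Averaging second derivatives over test directions to gain a factor $p$ is standard for factorized semidefinite programs \cite{MMMO,McRae1}. A related factor $\log M$ governs the semidefinite relaxation of norm maximization over an intersection of $M$ ellipsoids \cite{NRT}.

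\subsection{An illustration}\label{sec:illustration}
The following example shows why the activation is one-sided. Consider a real loss
\[
F(\bz)=\sum_k\ell\big((\ba_k^\top\bz)^2,y_k,\|\bz\|\big)
\]
with $\ell$ continuous and nonnegative and $\ell(y,y,\cdot)=0$. Suppose that the unit vector $\bx$ is an isolated zero of $F$, and that $\ell(0,y,1)>0$ for some $y>0$. Choose $r\in(0,1)$ and $\delta>0$ such that $F\ge\delta$ where $\|\bz-\bx\|=r$, and $\ell(0,y,\|\bz\|)\ge\delta$ where $\|\bz-\bx\|\le r$.

Now add the single true equation with $\ba=\sqrt y\,(\bx+\Lambda\be)$, where $\be\perp\bx$ is a unit vector. The new loss is at least $\delta$ on the boundary of the set $\{\|\bz-\bx\|\le r,\ \ba^\top\bz\le0\}$, which contains neither $\bx$ nor $-\bx$. The point $\bx-2\be/\Lambda$ satisfies the new equation and lies in this set for large $\Lambda$. Its loss tends to zero as $\Lambda\to\infty$. So for large $\Lambda$ the set contains a spurious local minimizer, however many Gaussian equations were present. This applies to least squares, to the amplitude loss, and to the loss of \cite{LCW}. For the last one, take $y$ to be the mean of the $y_k$, so that its normalization is unchanged.

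\subsection{Organization and notation}
Section~\ref{sec:landscape} states the deterministic landscape theorems and their random counterparts, and derives Theorem~\ref{thm:main}. They are proved in Section~\ref{sec:proofs} from three lemmas, whose proofs are in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} lists open questions. The appendix states the published results that we use.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\BZ,\BZ'\rangle=\re\tr(\BZ^*\BZ')$ and $u_+=\max\{u,0\}$. The relation $\bh\perp\bx$ means $\bx^*\bh=0$. Derivatives are taken in real coordinates. The letters $C$ and $c$ denote positive absolute constants that may vary between occurrences. A system with fewer than $M$ equations is padded with copies of $0=0$. Equations with $y_k=0$ are left out of all sums.

\section{Geometric landscape of the new function}\label{sec:landscape}
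Throughout, $\|\bx\|=1$ unless stated otherwise, and
\[
K=1000\,(1+q/p).
\]

\begin{definition}\label{def:over}
The system \eqref{eq:problem} satisfies the \emph{overshoot condition} if for every $\BZ\in\F^{n\times p}$ there is a set $S$ of at least $e^{1-q}M$ indices with $y_k>0$ such that
\begin{equation}\label{eq:over}
\frac1{|S|}\sum_{k\in S}\frac{\|\BZ^*\ba_k\|^2}{y_k}\ \ge\ \|\BZ^*\bx\|^2+K\big(\|\BZ\|_F^2-\|\BZ^*\bx\|^2\big).
\end{equation}
\end{definition}

The condition asks nothing of the equations outside $S$, and it involves no upper bound on the $\ba_k$. If $q\ge1+\log M$, then $S$ may be a single index. For $p=1$ the condition then says that the PhaseMax feasible set lies in the ellipsoid with long semi-axis $\bx$ and with all semi-axes orthogonal to $\bx$ of length $K^{-1/2}$.

\begin{theorem}\label{thm:det}
Let the $\ba_k$ be arbitrary and assume the overshoot condition. Then the zeros of $f$ are exactly the solutions. Every other critical point satisfies
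\[
\|\BZ\|_F=1,\qquad\|\BZ^*\bx\|^2\le3/K,\qquad\lambda_{\min}\big(\nabla^2f(\BZ)\big)\le-qf(\BZ)<0 .
\]
\end{theorem}

\begin{theorem}\label{thm:norm}
Let $\bx\neq0$ have any norm, and assume that the system with signal $\bx/\|\bx\|$ satisfies the overshoot condition. If $\|\bx\|^2/40\le\nu\le\|\bx\|^2/10$, then the local minimizers of
\[
f_\nu(\BZ)=\Bigg(\frac1M\sum_{k:\,y_k>0}\sigma\bigg(\frac{\|\BZ^*\ba_k\|^2}{y_k}\bigg)\Bigg)^{1/q}+\frac{\nu}{\|\BZ\|_F^2},\qquad\BZ\ne0,
\]
are exactly the matrices with $\BZ\BZ^*=\bx\bx^*$.
\end{theorem}

The next two theorems apply the condition to random measurements.

\begin{theorem}\label{thm:gauss}
Under the hypotheses of Theorem~\ref{thm:main}(a), with probability at least $1-2e^{-n}$, every extension satisfies the overshoot condition.
\end{theorem}

\begin{theorem}\label{thm:logconcave}
There are absolute constants $q,C,c$ with the following property. Let $n\ge2$ and $m\ge Cn$. Let $\ba_1,\dots,\ba_m$ be independent samples from any log-concave density on $\R^n$ with mean zero. With probability at least $1-2e^{-c\sqrt n}$, simultaneously for all $\bx\ne0$, the function
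\[
\frac1m\sum_{k:\,y_k>0}\sigma\left(\frac{(\ba_k^\top\bz)^2}{y_kN(\bz)}\right)+\big(N(\bz)-1\big)^2,
\qquad N(\bz)=\frac{\sum_{k=1}^m(\ba_k^\top\bz)^2}{\sum_{k=1}^my_k},
\]
has $\pm\bx$ as its only local minimizers on $\R^n\setminus\{0\}$, and its Hessian has a negative eigenvalue at every other critical point. (The sums defining $N$ run over all $m$ equations.)
\end{theorem}

The converse direction also has a deterministic part and a random part.

\begin{theorem}\label{thm:trap}
Let $n\ge p+2$, let $\ba_1,\dots,\ba_m$ be arbitrary vectors with $y_k>0$, and let $\ell$ be as in Definition~\ref{def:adm}.
\begin{enumerate}
\item[(i)] Suppose that $\ell(u,y_k)>0$ for some $k$ and some $u<y_k$. Then one can add at most $2e^{4p}$ true equations so that the loss has a spurious local minimizer.
\item[(ii)] Suppose instead that $\ell(\cdot,y_k)$ vanishes on $[0,y_k]$ for every $k$. Let $R\ge1$, and let $\BU\in\F^{n\times p}$ satisfy
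\begin{equation}\label{eq:flat}
\BU^*\BU=\BI,\qquad\BU^*\bx=0,\qquad\|\BU^*\ba_k\|^2\le pR^2y_k\quad(k=1,\dots,m).
\end{equation}
Then one can add at most $n+me^{CpR^2}$ true equations so that the loss has a local minimizer with $\|\BZ^*\bx\|\le1/50$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:flat}
Let $m\ge n\ge4$ and $p\le n/2$, and let $\ba_1,\dots,\ba_m$ be independent standard Gaussian vectors. With probability at least $1-e^{-n/4}$ there is a matrix $\BU$ satisfying \eqref{eq:flat} with $R=C(m/n)^{1/d}$.
\end{theorem}

Part (a) of Theorem~\ref{thm:main} follows from Theorems~\ref{thm:det} and~\ref{thm:gauss}. For part (b), work on the event of Theorem~\ref{thm:flat}, which does not depend on $\ell$. Almost surely all $y_k$ are positive, and the assumptions $n\ge4$ and $p\le n/2$ give $n\ge p+2$. In either case of Theorem~\ref{thm:trap} we obtain a spurious local minimizer for a system with at most $n\exp\big(Cp(m/n)^{2/d}\big)$ equations in total. This number is at most $M$ when the constant $c$ in (b) is small enough.

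\section{Proofs for Section~\ref{sec:landscape}}\label{sec:proofs}
\subsection{Technical lemmas}
For $\BZ\ne0$ and $y_k>0$, set
\[
t=\|\BZ\|_F,\qquad\alpha=\frac{\|\BZ^*\bx\|^2}{t^2},\qquad
r_k=\frac{\|\BZ^*\ba_k\|^2}{y_k}-1,\qquad
\mu_j=\frac1M\sum_k(r_k)_+^j\quad(j\ge1).
\]
The matrix $\BZ$ is a solution exactly when $t=\alpha=1$. We also use
\[
\Gamma=t^2\big(\alpha+K(1-\alpha)\big)-1,\qquad
\rho=\frac{\mu_q}{\mu_{q-1}},\qquad\beta=\frac{\mu_{q-2}}{\mu_{q-1}},
\]
the last two only when $\mu_q>0$.

\begin{lemma}\label{lem:moments}
If $\mu_q>0$, then $\rho\ge\mu_q^{1/q}$ and $\rho\ge1/\beta\ge\mu_{q-1}^{1/(q-1)}$. Under the overshoot condition, $\mu_j^{1/j}\ge\Gamma_+/e$ for $j=q-1$ and $j=q$, at every $\BZ\neq0$.
\end{lemma}

The next lemma holds for every system of equations. This is why the added vectors never need to be controlled.

\begin{lemma}\label{lem:crit}
Let $\BZ$ be a critical point of $\mu_q$ on the sphere of radius $t$, with $\mu_q>0$. Then
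\begin{equation}\label{eq:first}
\alpha(1+\rho)\le t^2 .
\end{equation}
Moreover, there is a smooth curve on that sphere through $\BZ$, with speed at most one at $\BZ$, along which
\begin{equation}\label{eq:second}
\mu_q''\le2q\,\mu_{q-1}\left(1-\frac{1+\rho}{t^2}+\frac{8q}p(1+\beta)\right)\quad\text{at }\BZ.
\end{equation}
\end{lemma}

The last lemma supplies the directions used by the adversary.

\begin{lemma}\label{lem:frame}
Let $c_0=1/36$. There is a multiset $\MW=-\MW$ of $J\le e^{4p}$ unit vectors $\bom\in\F^p$ such that, with $\avg$ denoting the average over $\MW$,
\[
\avg\bom\bom^*=\frac{\BI}p,\qquad
\avg|\re\bg^*\bom|\ge\frac{c_0\|\bg\|}{\sqrt p},\qquad
\avg|\bom^*\BG\bom|\ge\frac{c_0\|\BG\|}p
\]
for every $\bg\in\F^p$ and every Hermitian $\BG\in\F^{p\times p}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:det}}
We have $f(\BZ)=\mu_q(\BZ/t)+(t^2-1)^2$. Thus $f$ vanishes at the solutions. The radial derivative shows that every critical point has $t=1$ and is a critical point of $\mu_q$ on the unit sphere. On that sphere $\Gamma=(K-1)(1-\alpha)$, so Lemma~\ref{lem:moments} gives $\mu_q>0$ whenever $\alpha<1$. This identifies the zeros of $f$.

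Let $\BZ$ be a critical point with $\alpha<1$, and put $\kappa=(K-1)/e\ge K/3$. By Lemma~\ref{lem:moments},
\[
\rho\ge1/\beta\ge\kappa(1-\alpha).
\]
On the other hand, \eqref{eq:first} reads $\alpha\rho\le1-\alpha$. Hence $\alpha\le1/\kappa\le3/K$. Substituting this back gives
\[
\rho\ge1/\beta\ge\kappa-1\ge\max\{1,\,32q/p\}.
\]
The bracket in \eqref{eq:second} is therefore at most $-\rho+16q/p\le-\rho/2$. So along the curve of Lemma~\ref{lem:crit},
\[
f''=\mu_q''\le-q\mu_{q-1}\rho=-qf(\BZ)<0 .
\]
Since $\nabla f(\BZ)=0$, the left side is the Hessian form evaluated at the velocity of the curve. The velocity has norm at most one, and the bound on $\lambda_{\min}$ follows.\qed

\subsection{Proof of Theorem~\ref{thm:norm}}
By scaling we may assume that $\|\bx\|=1$ and $1/40\le\nu\le1/10$. Write $f_\nu=P+\nu/t^2$ with $P=\mu_q^{1/q}$. Lemma~\ref{lem:moments} gives $P\ge(t^2-1)/e$, so $f_\nu$ tends to infinity as $t\to0$ and as $t\to\infty$. It therefore has a global minimizer. Since $f_\nu$ is constant on the solutions, it suffices to prove that every local minimizer $\BZ$ is a solution. We will use the inequality
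\begin{equation}\label{eq:alpha}
\alpha\big(\alpha+K(1-\alpha)\big)\ge\alpha^2+2(1-\alpha)=1+(1-\alpha)^2\qquad\text{for }\alpha\ge1/2 .
\end{equation}

\paragraph{The case $P(\BZ)=0$.}
Here $P((1+\epsilon)\BZ)\le(1+\epsilon)^2-1$ for $\epsilon>0$. If $t^2<\nu$, a small dilation would decrease $f_\nu$. Hence $t^2\ge1/40$. Lemma~\ref{lem:moments} gives $\Gamma\le0$, so $K(1-\alpha)\le40$ and $\alpha\ge1/2$. By \eqref{eq:alpha} and $\Gamma\le 0$,
\[
t^2\le\frac{\alpha}{1+(1-\alpha)^2}.
\]
Unless $t=\alpha=1$, it follows that $t^2<\alpha$. Put $\bw=\BZ^*\bx/\|\BZ^*\bx\|$. The segment from $\BZ$ to $\bx\bw^*$ lies in the convex set $\{P=0\}$. The norm initially increases along it, because $\langle\BZ,\bx\bw^*-\BZ\rangle=t\sqrt\alpha-t^2>0$. This contradicts local minimality, so $\BZ$ is a solution.

\paragraph{The case $P(\BZ)>0$.}
We show that this case does not occur. The function $f_\nu$ is $C^2$ near $\BZ$. Its radial derivative vanishes, which means $P+P/\rho=\nu/t^2$. Since $\rho\ge P$, we get
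\begin{equation}\label{eq:radial}
P\ge\nu/t^2-1,\qquad\rho\ge Pt^2/\nu .
\end{equation}
Also $\BZ$ is a local minimizer of $\mu_q$ on its sphere. Lemma~\ref{lem:crit} yields \eqref{eq:first} and
\begin{equation}\label{eq:stable}
(1+\rho)/t^2\le1+8q(1+\beta)/p .
\end{equation}

Suppose that $\alpha\ge1/2$. Then $t^2>1/2$ by \eqref{eq:first}, so $\rho\ge5P>eP\ge\Gamma$. Now \eqref{eq:first} and \eqref{eq:alpha} give $t^2>\alpha(1+\Gamma)\ge t^2$, which is absurd. Hence $\alpha<1/2$ and $1+\Gamma\ge t^2K/2$.

If $t^2K\ge8$, then $\Gamma\ge3$. Lemma~\ref{lem:moments} gives $\beta\le1$ and $1+\rho\ge t^2K/(2e)$. By \eqref{eq:stable}, $K/(2e)\le1+16q/p$, contrary to the definition of $K$.

If $t^2K<8$, then \eqref{eq:radial} gives $P\ge K/320-1\ge1$. From $\mu_{q-2}\le1+\mu_{q-1}$ we obtain $\beta\le1+\rho/\mu_q\le1+\rho$. Dividing \eqref{eq:stable} by $1+\rho$ gives $K/8\le1+16q/p$, which is again false.\qed

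\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}
Multiplying $\ba_k$ by a scalar of modulus one does not change its equation. We may therefore write
\begin{equation}\label{eq:decomp}
\ba_k=b_k\bx+\bg_k,\qquad b_k=\sqrt{y_k}>0,\qquad k=1,\dots,m,
\end{equation}
where the $\bg_k$ are independent standard Gaussian vectors in $\bx^\perp$, independent of the $b_k$. Let
\[
I=\{k\le m:\ y_k\le1/(20K)\}.
\]
Each index belongs to $I$ with probability at least $cK^{-d/2}$, and $K\le5000(1+\log(M/n)/p)$. Fix a large absolute constant $C_1\ge5$. If the constant in Theorem~\ref{thm:main}(a) is large enough, the Chernoff bound gives $|I|\ge C_1n$ with probability at least $1-e^{-n}$. Condition on such values of the $b_k$.

For $\bh,\bu\perp\bx$ with $\|\bu\|=1$, consider the set
\[
\{\bg\in\bx^\perp:\ \re\bg^*\bh\ge0,\ |\re\bg^*\bu|\ge1/2\}.
\]
By the symmetry $\bg\mapsto-\bg$, its Gaussian measure is at least $\frac12\Pr(|\re\bg^*\bu|\ge1/2)$, which exceeds $0.23$ over both fields. By Lemma~\ref{lem:vc}, with probability at least $1-e^{-n}$, each of these sets contains at least $|I|/5$ of the vectors $\bg_k$ with $k\in I$. On this event, for every $\bh\perp\bx$, the set $S(\bh)=\{k\in I:\re\bg_k^*\bh\ge0\}$ satisfies
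\begin{equation}\label{eq:half}
|S(\bh)|\ge n\ge e^{1-q}M,\qquad
\frac1{|S(\bh)|}\sum_{k\in S(\bh)}|\bg_k^*\bu|^2\ge\frac{\|\bu\|^2}{20}\quad\text{for all }\bu\perp\bx .
\end{equation}

Given $\BZ$, write $\BZ=\bx\bze^*+\BH$ with $\bze=\BZ^*\bx$ and $\BH^*\bx=0$. Take $S=S(\BH\bze)$. For $k\in S$,
\[
\frac{\|\BZ^*\ba_k\|^2}{y_k}=\|\bze\|^2+\frac{2\re\bg_k^*\BH\bze}{b_k}+\frac{\|\BH^*\bg_k\|^2}{y_k}\ge\|\bze\|^2+20K\|\BH^*\bg_k\|^2 .
\]
Averaging over $S$ and applying \eqref{eq:half} to each column of $\BH$ gives \eqref{eq:over}. The set $S$ consists of Gaussian equations, so the conclusion holds for every extension.\qed

\subsection{Proof of Theorem~\ref{thm:logconcave}}
The loss is invariant under invertible linear changes of variables, so we may assume that $\E\ba_k\ba_k^\top=\BI$. Let $\BQ=\frac1m\sum_{k=1}^m\ba_k\ba_k^\top$. By Lemma~\ref{lem:lc}(a), $\|\BQ-\BI\|\le1/2$ with probability at least $1-e^{-c\sqrt n}$. Scale $\bx$ so that $\bx^\top\BQ\bx=1$. In the variable $\BQ^{1/2}\bz$, the loss is \eqref{eq:loss} with $p=1$ and $M=m$. By Theorem~\ref{thm:det}, it suffices to verify the overshoot condition for the inner product defined by $\BQ$.

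Up to sign, every $\bz$ has the form $s_1\bx+s_2\bh$, where $s_1,s_2\ge0$ and $\bx,\bh$ are orthonormal for $\BQ$. If $\ba_k$ lies in the wedge
\[
\{\ba:\ 0<\sqrt K\,\ba^\top\bx\le\ba^\top\bh\},
\]
then $(\ba_k^\top\bz)^2/y_k\ge s_1^2+Ks_2^2$. So we need every such wedge to contain at least $e^{1-q}m$ samples.

For a fresh sample $\ba$, the pair $(\ba^\top\bx,\ba^\top\bh)$ has a centered log-concave density whose covariance has eigenvalues in $[2/3,2]$. By Lemma~\ref{lem:lc}(b), this density is at least $c$ on a disc of radius $c$ about the origin. The wedge therefore has probability at least $c/\sqrt K$, where $K=1000(1+q)$. Fix an absolute constant $q$ such that this is at least $2e^{1-q}$. For $m\ge Cn$, Lemma~\ref{lem:vc} shows that, with probability at least $1-e^{-n}$, the empirical measure of every intersection of two half-spaces is within $e^{1-q}$ of its probability. Neither of the two events depends on $\bx$ or $\bh$.\qed

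\subsection{Proof of Theorem~\ref{thm:trap}}
Let $F_0$ be the loss of the given equations, and put $\psi_k(u)=\ell(uy_k,y_k)$. If $\bc^*\bx=1$, then $\ba=\sqrt{y_k}\,\bc$ defines a true equation with intensity $y_k$. It adds the term $\psi_k(\|\BZ^*\bc\|^2)$ to the loss. In each part we fix one index $k$, write $\psi=\psi_k$, and refer to this operation as \emph{adding $\bc$}. The final loss is denoted by $F$. We construct a compact subset of the unit sphere that contains no solution and on which $F$ attains its minimum at an interior point.

\paragraph{Proof of (i).}
Take $k$ as in the hypothesis. Let $[v_-,v_+]$ be the largest interval of nonnegative numbers containing $1$ on which $v\mapsto\psi(v^2)$ vanishes. Then $0<v_-\le1\le v_+<\infty$. Let $\Xi=\{v_-\bom,\ v_+\bom:\ \bom\in\MW\}$. For $\bb\in\F^p$ and $\BL\in\F^{p\times p}$, put
\[
\theta(\bb,\BL)=\|\bb\|+\|\BL^*\BL-\BI\| .
\]
We claim that for a small enough $\epsilon\in(0,1/2)$, the conditions
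\begin{equation}\label{eq:rigid}
\theta(\bb,\BL)\le\epsilon,\qquad v_-\le\|\bb+\BL\bxi\|\le v_+\quad\text{for all }\bxi\in\Xi
\end{equation}
force $\theta=0$. Indeed, adding the squared upper bounds for $\bxi=\pm v_+\bom$ gives $\|\BL\bom\|\le1$. The lower bounds for $\bxi=\pm v_-\bom$ then give $2v_-|\re\bb^*\BL\bom|\le\|\bb\|^2$. By Lemma~\ref{lem:frame} and $\|\BL^*\bb\|\ge\|\bb\|/2$, we obtain $c_0v_-\|\bb\|/\sqrt p\le\|\bb\|^2$. So $\bb=0$ if $\epsilon<c_0v_-/\sqrt p$. Then $\|\BL\bom\|=1$ for all $\bom\in\MW$, and Lemma~\ref{lem:frame} gives $\BL^*\BL=\BI$.

By maximality of the interval, there are $v_-'\in(0,v_-)$ and $v_+'>v_+$, arbitrarily close to $v_-$ and $v_+$, with
\[
\delta:=\min\{\psi(v_-'^2),\psi(v_+'^2)\}>0 .
\]
The set $\{\theta=\epsilon\}$ is compact. We may thus choose $v_\pm'$ so that \eqref{eq:rigid}, with the bounds $v_\pm$ relaxed to $v_\pm'$ and with $\Xi$ unchanged, implies $\theta<\epsilon$.

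Choose a unit vector $\be$ and an $n\times p$ matrix $\BU$ such that $\bx$, $\be$ and the columns of $\BU$ are orthonormal. For a large $\Lambda$, add the vectors $\bc_{\bxi}=\bx+\Lambda(\be+\BU\bxi)$ for $\bxi\in\Xi$. Then
\[
\BZ^*\bc_{\bxi}=\bb+\BL\bxi,\qquad\text{where }\bb=\BZ^*(\bx+\Lambda\be),\quad\BL=\Lambda\BZ^*\BU .
\]
Let $\MU$ be the compact set of unit $\BZ$ for which $(\bb,\BL)$ satisfies the relaxed conditions. It contains no solution, because solutions have $\|\bb\|=1$. At a boundary point of $\MU$ in the sphere, some $\|\BZ^*\bc_{\bxi}\|$ equals $v_-'$ or $v_+'$. So $F\ge\delta$ there.

Fix a unit vector $\bw\in\F^p$, and let $\BZ_\Lambda$ be the normalization of $\bx\bw^*+(\BU-\be\bw^*)/\Lambda$. It has $\bb=0$. As $\Lambda\to\infty$ we have $\BL\to\BI$ and $\BZ_\Lambda\to\bx\bw^*$. Hence $\BZ_\Lambda\in\MU$ and $F(\BZ_\Lambda)<\delta$ for large $\Lambda$. The minimum of $F$ on $\MU$ is then attained in the interior. We have added at most $2J\le2e^{4p}$ equations.

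\paragraph{Proof of (ii).}
Let $\BZ_0=\BU/\sqrt p$ and
\[
\Psi=\max_k\max_{0\le u\le R^2}\psi_k(u).
\]
By \eqref{eq:flat}, $F_0(\BZ_0)\le m\Psi$. If $\Psi=0$, then $\BZ_0$ is already a minimizer, and $\BZ_0^*\bx=0$. Otherwise fix $k$ and $u_1\in(1,R^2]$ with $\psi(u_1)=\Psi$.

\emph{Step 1: a level at which the penalty is steep.} Put
\[
\gamma=24p/c_0^2,\qquad\delta=\Psi e^{-2\gamma R^2}.
\]
Let $u_0$ minimize $(\psi(u)+\delta)e^{-\gamma u}$ on $[1,u_1]$, and set $A=\psi(u_0)+\delta$. Comparison with $u=1$, where $\psi$ vanishes, gives
\begin{equation}\label{eq:A}
\delta\le A\le\delta e^{\gamma R^2}=\Psi e^{-\gamma R^2}\le\frac{\Psi}{3J}.
\end{equation}
For $u_0\le u\le u_1$ we have $\psi(u)\ge Ae^{\gamma(u-u_0)}-\delta$. Together with $A\ge\delta$ and $\psi\ge0$, this shows that
\begin{equation}\label{eq:minorant}
\psi(u)\ge A\gamma\,(u-u_0)_+\qquad\text{for }0\le u\le u_1 .
\end{equation}

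\emph{Step 2: a trap in the span of $\bx$ and $\BU$.} Let $N=\lceil me^{2\gamma R^2}\rceil$, so that $NA\ge m\Psi$. Add $N$ copies of
\[
\bc_{\bom}=\bx+\sqrt{pu_0}\,\BU\bom
\]
for each $\bom\in\MW$, and call the resulting loss $F_1$. Put $\tau=c_0/(2\sqrt{pu_0})\le1/72$. Let $\MV$ be the set of unit $\BZ$ whose columns lie in the span of $\bx$ and the columns of $\BU$, and which satisfy
\begin{equation}\label{eq:V}
\|\BZ^*\bx\|\le\tau,\qquad\|\BZ^*\bc_{\bom}\|^2\le u_1\quad\text{for all }\bom\in\MW .
\end{equation}
Since $\|\BZ_0^*\bc_{\bom}\|^2=u_0$, we have $\BZ_0\in\MV$ and
\begin{equation}\label{eq:center}
F_1(\BZ_0)\le m\Psi+NJA\le2NJA .
\end{equation}
We claim that
\begin{equation}\label{eq:wall}
F_1(\BZ)\ge3NJA\quad\text{if }\BZ\in\MV\text{ and some inequality in \eqref{eq:V} is an equality.}
\end{equation}
If $\|\BZ^*\bc_{\bom}\|^2=u_1$ for some $\bom$, then $F_1\ge N\Psi$ and \eqref{eq:A} applies. So suppose that $\bze=\BZ^*\bx$ has norm $\tau$. Put $\BL=\sqrt p\,\BZ^*\BU$, so that $\|\BL\|_F^2/p=1-\tau^2$. Then
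\[
X(\bom):=\|\BZ^*\bc_{\bom}\|^2-u_0=\bom^*\BG\bom+2\sqrt{u_0}\,\re\bze^*\BL\bom,
\qquad\BG=\tau^2\BI+u_0(\BL^*\BL-\BI).
\]
The first term is even in $\bom$ and the second is odd. Hence $\avg|X|$ is at least the average absolute value of either term. If $\|\BL^*\bze\|\ge\tau/2$, the odd term and Lemma~\ref{lem:frame} give
\[
\avg|X|\ge\frac{c_0\tau\sqrt{u_0}}{\sqrt p}=\frac{c_0^2}{2p}.
\]
Otherwise the square matrix $\BL$ has a singular value below $1/2$. Then $\BG$ has an eigenvalue at most $\tau^2-3u_0/4\le-1/2$, and the even term gives $\avg|X|\ge c_0/(2p)\ge c_0^2/(2p)$. In both cases,
\[
\avg X=\tau^2(1-u_0)\ge-\frac{c_0^2}{4p},\qquad
\avg X_+=\frac{\avg|X|+\avg X}2\ge\frac{c_0^2}{8p}.
\]
By \eqref{eq:minorant}, $F_1(\BZ)\ge NJA\gamma\avg X_+\ge3NJA$. This proves \eqref{eq:wall}.

\emph{Step 3: the remaining directions.} Complete $\bx$ and the columns of $\BU$ to an orthonormal basis by $\be_1,\dots,\be_{n-p-1}$. Add $\bc_j=\bx+\Lambda\be_j$ once for each $j$. Let $\MU_\Lambda$ be the set of all unit $\BZ$ that satisfy \eqref{eq:V} and $\|\BZ^*\bc_j\|^2\le u_1$ for every $j$. On this set $\|\BZ^*\be_j\|\le(R+1)/\Lambda$.

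Let $\BZ_1$ minimize $F_1$ on $\MV$. By \eqref{eq:center}, $F_1(\BZ_1)\le2NJA$. We have $\|\BZ_1^*\bc_j\|\le\tau<1$, and $\psi$ vanishes on $[0,1]$. Hence $\BZ_1\in\MU_\Lambda$ and $F(\BZ_1)=F_1(\BZ_1)$. A minimizer $\BZ_\Lambda$ of $F$ on $\MU_\Lambda$ therefore satisfies $F(\BZ_\Lambda)\le F_1(\BZ_1)$.

Suppose that, for arbitrarily large $\Lambda$, one of the inequalities defining $\MU_\Lambda$ is an equality at $\BZ_\Lambda$. Pass to a sequence along which it is always the same inequality and $\BZ_\Lambda\to\BZ_\infty$. Then $\BZ_\infty\in\MV$. If the inequality belongs to \eqref{eq:V}, then \eqref{eq:wall} gives
\[
3NJA\le F_1(\BZ_\infty)\le F_1(\BZ_1)\le2NJA .
\]
If it is $\|\BZ^*\bc_j\|^2\le u_1$, then $F(\BZ_\Lambda)\ge F_1(\BZ_\Lambda)+\Psi$, and so $F_1(\BZ_\infty)+\Psi\le F_1(\BZ_1)$. Both conclusions are impossible. Thus, for large $\Lambda$, the point $\BZ_\Lambda$ is interior to $\MU_\Lambda$. It is a local minimizer on the sphere with $\|\BZ_\Lambda^*\bx\|\le\tau\le 1/50$. The number of added equations is at most $NJ+n\le me^{CpR^2}+n$.\qed

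\subsection{Proof of Theorem~\ref{thm:flat}}
Use the decomposition \eqref{eq:decomp}. Let $\pi(v)$ be the probability that a standard real normal variable lies in $[-v,v]$. The density of $b_k$ at $b$ is at most $2b^{d-1}$. Hence, for $s>0$,
\[
\E\,\pi(sb_k)^{-d/2}\le1+2s^{-d}\int_0^\infty\big(\pi(v)^{-d/2}-1\big)v^{d-1}\,dv=1+C_2s^{-d},
\]
where the integral converges for $d=1,2$. Put
\[
T=(4C_2m/n)^{1/d},\qquad\Pi=\prod_{k=1}^m\pi\big(T\sqrt n\,b_k/\|\bg_k\|\big)^d .
\]
By independence and $\E\|\bg_k\|^d\le n^{d/2}$, we have $\E\,\Pi^{-1/2}\le(1+C_2T^{-d})^m\le e^{n/4}$. Markov's inequality gives $\Pi\ge e^{-n}$ with probability at least $1-e^{-n/4}$. Fix such a realization.

Let $E\subseteq\bx^\perp$ be any subspace of dimension at least $n/2$ over $\F$. Let $\bg$ be a standard Gaussian vector in $E$, viewed as a real Euclidean space. The real and imaginary parts of $\ba_k^*\bg$ have variance at most $\|\bg_k\|^2$. By Lemma~\ref{lem:sidak}, with probability at least $\Pi\ge e^{-n}$,
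\[
|\re\ba_k^*\bg|\le T\sqrt n\,b_k\quad\text{and}\quad|\im\ba_k^*\bg|\le T\sqrt n\,b_k\qquad\text{for all }k .
\]
On the other hand, $\Pr(\|\bg\|\le\epsilon\sqrt n)\le(C\epsilon)^{n/2}<e^{-n}$ for a small absolute constant $\epsilon$. So $E$ contains a unit vector $\bu$ with $|\ba_k^*\bu|\le\sqrt2\,Tb_k/\epsilon$ for all $k$.

Apply this $p$ times, each time in the orthogonal complement of $\bx$ and of the vectors already chosen. These subspaces have dimension at least $n-p\ge n/2$. The resulting vectors are the columns of $\BU$.\qed

\section{Proofs of technical lemmas}\label{sec:tech}
\subsection{Proof of Lemma~\ref{lem:moments}}
H\"older's inequality gives $\mu_{j-1}\le\mu_j^{1-1/j}$ for $j\ge2$. The choices $j=q$ and $j=q-1$ yield $\rho\ge\mu_q^{1/q}$ and $1/\beta\ge\mu_{q-1}^{1/(q-1)}$. The Cauchy--Schwarz inequality $\mu_{q-1}^2\le\mu_q\mu_{q-2}$ says that $\rho\ge1/\beta$.

Under \eqref{eq:over}, the mean of $r_k$ over $S$ is at least $\Gamma$. By Jensen's inequality,
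\[
\mu_j\ge\frac{|S|}M\,\Gamma_+^j\ge e^{1-q}\,\Gamma_+^j\ge(\Gamma_+/e)^j\qquad\text{for }j\ge q-1 .
\]
This proves the last assertion.\qed

\subsection{Proof of Lemma~\ref{lem:crit}}
Put
\[
\BB_k=\frac{\ba_k\ba_k^*}{y_k},\qquad
\BB=\frac1{M\mu_{q-1}}\sum_k(r_k)_+^{q-1}\BB_k .
\]
The matrix $\BB$ is a convex combination of the $\BB_k$. So it is positive semidefinite, $\bx^*\BB\bx=1$, and $\langle\BZ,\BB\BZ\rangle=1+\rho$. The gradient of $\mu_q$ is $2q\mu_{q-1}\BB\BZ$. At a critical point on the sphere we therefore have
\begin{equation}\label{eq:eig}
\BB\BZ=\lambda\BZ,\qquad\lambda=(1+\rho)/t^2 .
\end{equation}
The Cauchy--Schwarz inequality for $\BB$, applied to each column of $\BZ$, gives
\[
\lambda^2t^2\alpha=\|\BZ^*\BB\bx\|^2\le\langle\BZ,\BB\BZ\rangle\,\bx^*\BB\bx=\lambda t^2 .
\]
This is \eqref{eq:first}.

For a unit vector $\bw\in\F^p$, consider
\[
\BD=\bx\bw^*-t^{-2}\langle\BZ,\bx\bw^*\rangle\BZ,\qquad
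\BZ(s)=\frac{\BZ+s\BD}{\sqrt{1+s^2\|\BD\|_F^2/t^2}} .
\]
This curve stays on the sphere. Its velocity at $s=0$ is $\BD$, and $\|\BD\|_F\le1$. At $s=0$,
\[
r_k'=2\re\bw^*\bv_k,\qquad
r_k''=2\langle\BD,\BB_k\BD\rangle-\frac{2(1+r_k)}{t^2}\|\BD\|_F^2,
\]
where $\bv_k=\BZ^*\BB_k\bx-t^{-2}(1+r_k)\BZ^*\bx$. By \eqref{eq:eig},
\[
\frac1M\sum_k(r_k)_+^{q-1}r_k''=2\mu_{q-1}\langle\BD,(\BB-\lambda\BI)\BD\rangle
=2\mu_{q-1}\,\bx^*(\BB-\lambda\BI)\bx=2\mu_{q-1}(1-\lambda).
\]
Consequently,
\begin{equation}\label{eq:mu2}
\mu_q''=2q\mu_{q-1}(1-\lambda)+\frac{4q(q-1)}M\sum_k(r_k)_+^{q-2}(\re\bw^*\bv_k)^2 .
\end{equation}

We have $\|\BZ^*\BB_k\bx\|^2=1+r_k$, and $\alpha/t^2\le1/(1+\rho)$ by \eqref{eq:first}. Hence
\[
\|\bv_k\|^2\le2(1+r_k)+\frac{2(1+r_k)^2}{1+\rho}.
\]
It follows that
\[
\frac1M\sum_k(r_k)_+^{q-2}\|\bv_k\|^2\le2\mu_{q-1}\left(1+\beta+\frac{\beta+2+\rho}{1+\rho}\right)\le4\mu_{q-1}(1+\beta),
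\]
where the last step is equivalent to $\beta\rho\ge1$. Now let $\bw$ run over a basis of $\F^p$ that is orthonormal over $\R$. The average of $(\re\bw^*\bv_k)^2$ is $\|\bv_k\|^2/(dp)$. So the average of \eqref{eq:mu2} obeys \eqref{eq:second}, and at least one $\bw$ does.\qed

\subsection{Proof of Lemma~\ref{lem:frame}}
Identify $\F^p$ with $\R^D$, where $D=dp$. Let $\MW$ contain each vertex of the cube $\{\pm D^{-1/2}\}^D$ with multiplicity $2D$, and each signed coordinate vector with multiplicity $2^D$. The two families have equal weight, and $J=4D2^D\le8p\,4^p\le e^{4p}$. Each family is symmetric and has $\BI/p$ as the average of $\bom\bom^*$.

By Lemma~\ref{lem:bonami}, the average of $|\re\bg^*\bom|$ over the cube is at least $\|\bg\|/(9\sqrt D)$. This gives the second assertion, since $18\sqrt D\le36\sqrt p$.

For the third, represent the form $\bom^*\BG\bom$ by a real symmetric $D\times D$ matrix, which has the same operator norm as $\BG$. Split it into its diagonal part $\BG_1$ and its off-diagonal part $\BG_2$. The average of $|\bom^*\BG\bom|$ over the coordinate vectors is at least $\|\BG_1\|/D$. Over the cube the form has variance $2\|\BG_2\|_F^2/D^2$, so by Lemma~\ref{lem:bonami} its average absolute value is at least $\|\BG_2\|/(9D)$. Thus
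\[
\avg|\bom^*\BG\bom|\ge\frac{\|\BG_1\|+\|\BG_2\|}{18D}\ge\frac{\|\BG\|}{36p},
\]
as required.\qed

\section{Conclusion and outlook}\label{sec:conclusion}
We have determined, up to absolute constants, how many Gaussian equations a separable loss needs in order to have no spurious local minima when arbitrary true equations are mixed in. The answer holds over both fields and for every width $p\le n/2$, and a one-sided power of the relative residual attains it.

Several questions remain. Our equations are noiseless, and the loss gives great weight to small intensities, so a version for additive noise needs a modification. The Hessian of the sum in \eqref{eq:loss} vanishes at the solutions, and we have not proved an iteration bound for any descent method. In the semi-random model we assume that $\|\bx\|$ is known at least within a factor of two, and we do not know whether a single loss can do without this. Finally, it is open whether penalties that depend on $\|\ba_k\|$, or on a free radial variable, can beat the bound in Theorem~\ref{thm:main}(b).

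\appendix
\section{Auxiliary lemmas}
\begin{lemma}[{\cite[Section 8.3]{Ver}, with the bounded differences inequality}]\label{lem:vc}
Let $P_N$ be the empirical measure of $N$ independent samples from a distribution $P$ on $\R^D$, and let $s>0$. With probability at least $1-e^{-s}$, we have $|P_N(E)-P(E)|\le C\sqrt{(D+s)/N}$ for every Boolean combination $E$ of at most three half-spaces.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{ALPT}, \cite[Theorem 5.14]{LV}}]\label{lem:lc}
Call a density isotropic if it has mean zero and identity covariance.
\begin{enumerate}
\item[(a)] If $\ba_1,\dots,\ba_m$ are independent samples from an isotropic log-concave density on $\R^n$ and $m\ge Cn$, then $\|\frac1m\sum_k\ba_k\ba_k^\top-\BI\|\le1/2$ with probability at least $1-e^{-c\sqrt n}$.
\item[(b)] Every isotropic log-concave density on $\R^2$ is at least $c$ on the disc of radius $1/9$ about the origin.
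\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Sidak}]\label{lem:sidak}
If $(X_1,\dots,X_N)$ is a centered real Gaussian vector and $t_1,\dots,t_N\ge0$, then $\Pr(|X_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le t_i)$.
\end{lemma}

\begin{lemma}[{Bonami's lemma, \cite[Chapter 9]{OD}}]\label{lem:bonami}
If $X$ is a real polynomial of degree at most two in independent uniform signs, then $\E X^4\le81(\E X^2)^2$. By H\"older's inequality, $\E|X|\ge\frac19(\E X^2)^{1/2}$.
\end{lemma}

\end{document}
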